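# The Exact Price of Regret Minimization with Bounded Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra context it takes to make a next-token predictor safe for adversarial decision making. Given a model with context length $L$, we seek a model with context length $L+\Delta$ that generates almost the same distribution over $T$ tokens, and whose users have low regret on every sequence. Mohri, Sanford, Schneider, Vodrahalli and Wu (2026) showed that $\Delta=0$ can fail. They also obtained external regret $O(\sqrt{\log T/\Delta})$ for one known decision maker with two actions.

We show that over long horizons, the optimal regret is asymptotically what an adversary could inflict by departing from the model's predictions by an average KL divergence of $(\log T)/\Delta$. This holds for every finite decision problem, for both external and swap regret, and it includes the leading constant. One model attains the optimum for all decision makers at once, without knowing their utilities, and it preserves the log loss of the original model on every sequence. The main obstacle is that a bounded-context model has no clock and no record of its own predictions. We overcome it by deterministic symmetry breaking on the adversary's tokens. As a by-product, deterministic weak calibration is possible from a sliding window of outcomes alone.

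## 1 Introduction

A next-token predictor with a bounded context applies one fixed function to the most recent tokens. When the tokens are prices, demands or an opponent's moves, many users may act on its output, each with their own payoffs. They want accurate predictions when the data resemble the training distribution, and low regret when they do not.

Mohri et al. (2026) formalized this goal as *robustification*: change a given model very little, so that quantal best responses to it have low regret against every adversary. They showed that this is always possible with unbounded context. With context length $L$ it can be impossible, but $\Delta$ more tokens of context restore a guarantee of order $\sqrt{\log T/\Delta}$.

Their bounded-context construction averages the mixed actions of several restarted learners, then finds a prediction that induces the average. This requires knowing the utility function, and they carry it out for two actions. With many users there is no single mixed action to average. Averaging the predictions does not help either, because regret is not convex in the prediction. Their work also gives no lower bound for robustification when $\Delta>0$.

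This leaves two questions. What is the true exchange rate between context, fidelity to the original model, and regret? Can one bounded-context model achieve that rate for all of its users?

### 1.1 Our Results

For a utility function $U$, let $\rho_U(\kappa)$ be the largest regret that results when a decision maker responds to predictions $p$ while tokens are drawn from distributions $q$, with $\mathrm{KL}(q\|p)\le\kappa$ on average. Section 2 defines it precisely. We prove the following.

- **A lower bound for every decision problem.** For any $L\ge\Delta$ and sufficiently long horizons, there is a model whose robustifications all have regret at least about $\rho_U(\log(T/L)/\Delta)$. This holds even if the robustification is tailored to $U$ and is allowed TV distance close to one **(Theorem 3.1)**.

- **One model that matches it.** Every model has a robustification that loses about $\delta$ nats per token on every sequence, and gives every decision maker swap regret about $\rho_U(\log(1/\delta)/\Delta)$. The construction knows only the temperature and a bound on the number of actions **(Theorems 4.2 and 4.3)**.

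- **The exact rate.** Over long horizons, the optimal regret is $\rho_U(\kappa)+o(\sqrt\kappa)$ with $\kappa=(\log T)/\Delta$. For binary prediction with $\kappa\to0$, this is $(1+o(1))\sqrt{2\log T/\Delta}$ **(Theorem 5.1)**.

- **Two applications.** A fixed function of the most recent outcomes can be weakly calibrated on every sequence **(Corollary 5.2)**. For stationary data, low regret costs little log loss at most context lengths, even if the context is not enlarged **(Corollary 5.3)**.

### 1.2 Related Work

**Learning with Bounded Recall.** Schneider and Vodrahalli (2024) obtain optimal bounded-recall regret by averaging over restart times. We apply their averaging to a single mixture weight, where convexity is available. Lehrer and Solan (2009) study approachability with bounded recall, where the recalled history includes the player's own actions. Pacut et al. (2021) show that a clock adds power to sliding-window algorithms, and relate these algorithms to distributed computing.

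**Deterministic Calibration.** Kakade and Foster (2004) gave deterministic weakly calibrated forecasts. Foster and Hart (2018) made them stationary with finite recall. Their window contains past forecasts as well as outcomes, so information can be passed forward indefinitely. Our window contains only outcomes. Within each block of rounds, we use the fixed-point method for "second-guessing" experts of Chernov et al. (2010), which is related to Levin's (1976) neutral measure.

**Forecasts for Many Decision Makers.** Kleinberg et al. (2023), Roth and Shi (2024) and Rivkin et al. (2026) design forecasts with low external or swap regret for all downstream agents. Our discretization of quantal responders follows Roth and Shi. Luo et al. (2025) control other losses through swap regret in log loss, which they call KL-calibration, and Theorem 4.2 is a guarantee of that kind. These works allow unbounded history.

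**Symmetry Breaking on Strings.** Our parsing is a causal variant of locally consistent parsing (Sahinalp and Vishkin, 1994; Mehlhorn et al., 1997), which rests on Cole and Vishkin (1986). The idea of placing markers everywhere except in periodic stretches appears in Krieger (1982) and in Kempa and Kociumaka (2019).

## 2 Model and Preliminaries

**Notation.** The alphabet $\Theta$ has size $d\ge2$, and $\mathcal P$ is the set of distributions on it. Logarithms are natural, and $\log^*$ is the iterated logarithm. We set $\theta_t=\bot$ for $t\le0$. For predictions $X_t\in\mathcal P$ and a set of rounds $I$, we write $X[I]=\prod_{t\in I}X_t(\theta_t)$. Proofs are in Appendix A.

### 2.1 Bounded-Context Models

An *$L$-bounded model* $\mathcal M$ is a fixed function that maps $(\theta_{t-L},\dots,\theta_{t-1})$ to a prediction $p_t\in\mathcal P$. Sampling from it for $T$ rounds gives a distribution $D_T(\mathcal M)$ on $\Theta^T$.

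We denote the given model by $\mathcal M_0$ and its predictions by $P_t$. As in Mohri et al. (2026), every $P_t$ has full support. The robustified model is $\mathcal M$, with predictions $p_t$.

### 2.2 Decision Makers and Costs

A decision maker has a finite action set $A$ and a utility $U:A\times\Theta\to[-1,1]$. Given a prediction $p$, she plays the *quantal best response* $\pi_p(a)\propto\exp(U(a,p)/\eta)$, where $\eta\in(0,1]$ and $U$ is extended linearly. For $\phi:A\to A$, let
$$g_{U,\phi}(p,\theta)=\sum_a\pi_p(a)\,\big(U(\phi(a),\theta)-U(a,\theta)\big).$$
Her *swap regret* is $\max_\phi\frac1T\sum_t g_{U,\phi}(p_t,\theta_t)$. Her *external regret* is the same maximum over constant maps $\phi$.

More generally, a *cost* is a continuous function $g:\mathcal P\times\Theta\to[-2,2]$. We write $g(p,q)=\mathbb E_{\theta\sim q}\,g(p,\theta)$. A cost is *$\Lambda$-Lipschitz* if $|g(p,\theta)-g(p',\theta)|\le\Lambda\, d_{TV}(p,p')$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $g_{U,\phi}$ is $(8/\eta)$-Lipschitz.

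### 2.3 The Value of a KL Budget

**Definition 2.1.** For a cost $g$ and $\kappa\ge0$, let
$$R_g(\kappa)=\sup\big\{\mathbb E\,g(p,q)\ :\ \mathbb E\,\mathrm{KL}(q\|p)\le\kappa\big\},$$
where the supremum is over finitely supported random pairs $(p,q)\in\mathcal P^2$. Let $\rho_U(\kappa)=\max_\phi R_{g_{U,\phi}}(\kappa)$.

Every statement below about "regret" holds for both swap and external regret, with $\phi$ ranging over the corresponding maps in $\rho_U$. The quantal best response maximizes utility plus $\eta$ times entropy, so $\rho_U(0)\le\eta\log|A|$.

A *recalibration* is a continuous map $\tau:\mathcal P\to\mathcal P$ that preserves full support. Part (b) of the next lemma shows that the average cost can exceed $R_g(\kappa)$ only if some recalibration improves the log loss by more than $\kappa$ per token.

**Lemma 2.2.** *Let $g$ be a cost.*

*(a) $R_g$ is concave and nondecreasing, and two support points suffice in its definition. Also $R_g(\kappa)\le R_g(0)+\sqrt{8\kappa}$, and for $\kappa'\ge\kappa>0$,*
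$$R_g(\kappa')-R_g(\kappa)\le(\kappa'/\kappa-1)\sqrt{8\kappa}.$$

*(b) For each $\kappa>0$ there are a recalibration $\tau$ and $s\in[0,\sqrt{8/\kappa}]$ such that, for all $\theta$ and all $p$ of full support,*
$$g(p,\theta)\le R_g(\kappa)+s\Big(\log\frac{\tau(p)(\theta)}{p(\theta)}-\kappa\Big).$$

**Example (Binary Prediction).** Let $A=\Theta=\{0,1\}$ and $U(a,\theta)=\mathbb I[a=\theta]$. If $\kappa\to0$ and $\eta=o(\sqrt\kappa)$, then $\rho_U(\kappa)=(1+o(1))\sqrt{2\kappa}$.

The upper bound follows from Pinsker's inequality, since the costs lie in $[-1,1]$. For the lower bound take $\phi\equiv0$, $p(1)=\frac12+x$ and $q(1)=\frac12-y$, where $\eta\ll x\ll\sqrt\kappa$ and $y=(1-o(1))\sqrt{\kappa/2}$. Then $\pi_p(1)\to1$, and the regret is $2y\,\pi_p(1)$.

## 3 Impossibility with Too Little Extra Context

One might hope to detect an adversary using all $L+\Delta$ visible tokens. In the worst case, only $\Delta$ of them carry evidence.

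Our hard model $\mathcal M_0$ alternates between two behaviors. It first imitates the adversary, who plays according to $q$, until its context is full. It then predicts $p$. With probability about $e^{-\Delta\,\mathrm{KL}(q\|p)}$, its next $\Delta$ samples still look like the adversary's, and then the entire enlarged window is distributed as under the adversary. There are about $T/L$ such attempts. If many succeed, a faithful robustification must keep predicting $p$ against the real adversary.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $g$ be a $\Lambda$-Lipschitz cost with $\Lambda\ge1$, and let $2\le\Delta\le L$. Put $\ell=d\log(d\Lambda\Delta)$, suppose that $h=\log(T/L)\ge C^2\ell$, and let*
$$\kappa_-=\frac{(\sqrt h-C\sqrt\ell)^2}{\Delta}.$$
*There is an $L$-bounded model $\mathcal M_0$ such that every $(L+\Delta)$-bounded model $\mathcal M$ satisfies at least one of the following.*

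1. *$d_{TV}(D_T(\mathcal M),D_T(\mathcal M_0))\ge1-5/\Delta$.*
2. *On some sequence, $\frac1T\sum_{t\le T}g(p_t,\theta_t)\ge R_g(\kappa_-)-C\sqrt{h\ell}/\Delta$.*

## 4 Robustification for All Decision Makers

By Lemma 2.2, it suffices to build a model that no recalibration in a given finite family can improve by much. The usual way to do so tracks how the model's own past predictions performed. A bounded-context model cannot recompute those predictions, because they depended on tokens that have left the window. Periodic restarts would solve this, but they need a clock.

### 4.1 Parsing without a Clock

We read restart times from the tokens. This cannot be done inside a stretch with a short period. There, however, the next token can be guessed by copying.

**Lemma 4.1.** *There is a universal integer $C_0$ such that, for every integer $b\ge2$, some rule partitions the rounds of every sequence into intervals, called phrases, of two kinds. A* copy phrase *is a single round together with a guess for its token. A* free phrase *has at most $b$ rounds. Moreover:*

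1. *Whether round $t$ starts a phrase, the kind of its phrase, and its guess are a fixed function of the preceding $R\le C_0\,b\log^*(bd)$ tokens.*
2. *In rounds $1,\dots,T$, at most $3(T/b+1)$ free phrases start, and at most $T/b+1$ guesses are wrong.*

### 4.2 Robustification with the Optimal Context Length

The robustified model mixes $\mathcal M_0$ with a *challenger* $Q$. The challenger's prior weight is only $\delta$, so it needs $\log(1/\delta)$ nats of evidence to take over. Paying this amount in every phrase would be too expensive. We therefore let the weight depend on almost all of the extra context.

This threatens to restore the circular dependence: the weight depends on the challenger's past, and the challenger must correct a mixture that depends on the weight. We break the circle by rounding the weight to a power of two. In each phrase, the challenger corrects the mixtures for *all possible rounded weights at once*, so it never needs to know the actual weight.

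> **Algorithm 1: Robustification without a clock**
>
> **Input:** $\mathcal M_0$, a family $\mathcal T$ of $N$ recalibrations, $\delta\in(0,\frac12]$, and integers $b\ge2$, $n\ge1$.
>
> Let $K=\lceil\log_2(n/\delta)\rceil$ and $\mathcal V=\{2^{-1},\dots,2^{-K}\}$. Parse the sequence by Lemma 4.1. If $I$ is a union of phrases, $f$ of which are free, write
> $$\tilde Q[I]=2^{-f}Q[I],\qquad Z(I)=(1-\delta)P[I]+\delta\tilde Q[I].$$
> For each phrase, with first round $\sigma$:
>
> 1. **Weight.** For each integer $s\in(\sigma-n,\sigma]$, let $I_s^\sigma$ be the union of the phrases that start in $[s,\sigma)$. Put $w_s=\delta\tilde Q[I_s^\sigma]/Z(I_s^\sigma)$ and $w=\frac1n\sum_s w_s$.
>
> 2. **Copy phrase.** Let $Q_\sigma$ put mass $1-1/b$ on the guess and spread mass $1/b$ uniformly over $\Theta$. Output $p_\sigma=(1-w)P_\sigma+wQ_\sigma$.
>
> 3. **Free phrase.** In each round $t$ of the phrase, let $I=[\sigma,t)$. For $v\in\mathcal V$ and $q\in\mathcal P$, define
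> $$m_t^v(q)=\frac{(1-v)P[I]\,P_t+vQ[I]\,q}{(1-v)P[I]+vQ[I]}.$$
> Let $Q_t$ be the lexicographically first fixed point of
> $$q\mapsto\frac{\sum_{v\in\mathcal V,\tau\in\mathcal T}X^{v,\tau}[I]\;\tau(m_t^v(q))}{\sum_{v\in\mathcal V,\tau\in\mathcal T}X^{v,\tau}[I]},$$
> and set $X_t^{v,\tau}=\tau(m_t^v(Q_t))$. Output $p_t=m_t^{v^*}(Q_t)$, where $v^*$ is the largest element of $\mathcal V$ that is at most $w$.

From now on, let $\gamma=1$ if $L\ge\Delta\log^*(d\Delta)$, and let $\gamma=\log^*(d\Delta)$ otherwise.

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $L\ge0$, $\Delta\ge C\log^*(d\Delta)$ and $e^{-\Delta^2}\le\delta\le\frac12$. Put*
$$\kappa=\frac{\big(\sqrt{\log(1/\delta)}+C\sqrt{\gamma\log(Nd\Delta)}\big)^2}{\Delta}.$$
*For every $L$-bounded $\mathcal M_0$ and every family $\mathcal T$ of $N$ recalibrations, Algorithm 1 with suitable $b,n$ defines an $(L+\Delta)$-bounded model $\mathcal M$ of full support. For every $T$ and every sequence:*

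1. *$\prod_{t\le T}p_t(\theta_t)\ge(1-\delta)^T\prod_{t\le T}P_t(\theta_t)$. In particular, $d_{TV}(D_T(\mathcal M),D_T(\mathcal M_0))\le\delta T$.*
2. *$\sum_{t\le T}\log\dfrac{\tau(p_t)(\theta_t)}{p_t(\theta_t)}\le\kappa\,(T+\Delta)$ for every $\tau\in\mathcal T$.*

Property 1 is stronger than closeness in TV distance. It bounds the extra log loss on all data, including data far from $\mathcal M_0$. Applying the theorem to a net of utilities gives our main upper bound.

**Theorem 4.3.** *Let $L,\Delta,\delta,\mathcal M_0$ be as in Theorem 4.2, and fix $k$ and $\eta$. For a universal constant $C'$, put*
$$\kappa_+=\frac{\big(\sqrt{\log(1/\delta)}+C'\sqrt{\gamma\,kd\log(k\Delta/\eta)}\big)^2}{\Delta}.$$
*There is one $(L+\Delta)$-bounded model with property 1 such that, for every $T$, every sequence and every $U$ with at most $k$ actions, the regret is at most*
$$\rho_U(\kappa_+)+\frac\Delta T\sqrt{8\kappa_+}+\frac{12}\Delta\ \le\ \eta\log k+\Big(1+\frac\Delta T\Big)\sqrt{8\kappa_+}+\frac{12}\Delta.$$

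## 5 The Optimal Trade-off and Its Consequences

Fix $\varepsilon\in(0,1)$. The best regret achievable when $U$ is known is
$$\mathrm{OPT}_U=\sup_{\mathcal M_0}\ \inf_{\mathcal M}\ \max_{\theta_1,\dots,\theta_T}\ \text{regret}.$$
Here $\mathcal M_0$ is $L$-bounded, and $\mathcal M$ ranges over $(L+\Delta)$-bounded models with $d_{TV}(D_T(\mathcal M),D_T(\mathcal M_0))\le\varepsilon$.

**Theorem 5.1.** *Fix $U$ and let $\eta=1/\sqrt\Delta$. Suppose that $\Delta\to\infty$, $L\ge\Delta$, $\gamma\log L=o(\log T)$ and $\log T=O(\Delta)$. Then*
$$\mathrm{OPT}_U=\rho_U\Big(\frac{\log T}{\Delta}\Big)+o\Big(\sqrt{\frac{\log T}{\Delta}}\Big).$$
*For each fixed $k$ and each $\mathcal M_0$, a single model achieves this bound for all $U$ with at most $k$ actions.*

To first order, then, knowing the decision problem does not improve the worst-case guarantee. In binary prediction, a small regret $\rho$ takes $(2+o(1))\log T/\rho^2$ extra tokens in this regime.

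The construction is also useful when there is no model to preserve.

**Corollary 5.2.** *For all $d,\Lambda$ and $\varepsilon>0$, there are $\Delta$ and a $\Delta$-bounded model with the following property. For every sequence, every $T\ge\Delta$, every $i\in\Theta$ and every $\Lambda$-Lipschitz $\psi:\mathcal P\to[0,1]$,*
$$\Big|\frac1T\sum_{t\le T}\psi(p_t)\big(\mathbb I[\theta_t=i]-p_t(i)\big)\Big|\le\varepsilon.$$

Finally, suppose the context cannot be enlarged. For a stationary source of full support, let $H_j$ be the entropy of a token given the $j$ preceding ones. This is the best long-run log loss of a $j$-bounded model.

**Corollary 5.3.** *Let $\Delta,\delta,k,\eta$ be as in Theorem 4.3, and let $W\ge\Delta$ be an integer. For at least 90% of the integers $L\in(W,2W]$, some $L$-bounded model has long-run log loss at most $H_L+10\Delta\log(d)/W+2\delta$ and satisfies the regret bound of Theorem 4.3 with $\gamma=\log^*(d\Delta)$.*

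**Limitations.** Algorithm 1 computes Brouwer fixed points, and we make no claim about its efficiency or about training it. We do not claim that the second-order terms in $\kappa_\pm$, including the factor $\gamma$, are optimal. Theorem 3.1 needs $T/L$ to exceed a power of $\Delta$, so it does not subsume the impossibility result of Mohri et al. (2026) at $T=2L$.

## A Omitted Proofs

### A.1 Proof of Lemma 2.2

(a) Monotonicity is immediate, and concavity follows by mixing random pairs. For a fixed finite support, the best weights solve a linear program with two constraints besides nonnegativity. Hence two support points suffice.

Pinsker's inequality gives
$$g(p,q)\le g(p,p)+4\,d_{TV}(p,q)\le R_g(0)+\sqrt{8\,\mathrm{KL}(q\|p)}.$$
Jensen's inequality then gives $R_g(\kappa)\le R_g(0)+\sqrt{8\kappa}$.

Let $s\ge0$ be a supergradient of $R_g$ at $\kappa>0$, so that
$$R_g(x)\le R_g(\kappa)+s(x-\kappa)\quad\text{for all }x\ge0.\tag{1}$$
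Taking $x=0$ gives $s\kappa\le\sqrt{8\kappa}$. Taking $x=\kappa'$ gives the last claim of (a).

(b) By (1), $g(p,q)\le R_g(\kappa)+s(\mathrm{KL}(q\|p)-\kappa)$ whenever $p$ has full support. If $s=0$, let $\tau$ be the identity and take $q$ to be the point mass at $\theta$.

If $s>0$, let $\tau(p)(\theta)=p(\theta)e^{g(p,\theta)/s}/z(p)$, where $z(p)$ normalizes. Then
$$g(p,\theta)=s\log\frac{\tau(p)(\theta)}{p(\theta)}+s\log z(p).$$
Averaging this identity over $\theta\sim q=\tau(p)$ gives $s\log z(p)=g(p,q)-s\,\mathrm{KL}(q\|p)\le R_g(\kappa)-s\kappa$. ∎

### A.2 Proof of Theorem 3.1

Write $\kappa=\kappa_-$. Constants hidden in $O(\cdot)$ are universal and do not depend on $C$, which we take to be large.

If $C\sqrt{h\ell}/\Delta\ge4$, alternative 2 is trivial, so assume otherwise. Name two of the tokens $0$ and $1$, and set
$$n=\lfloor\Delta\sqrt{\ell/h}\rfloor,\qquad\zeta=\frac1{\Lambda\Delta},\qquad m=3+\lceil(2d+1)\log_4(n+1)\rceil.$$
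Then $C\ell/4-1\le n\le\Delta/2$ and $m=O(\ell)$. Hence $n'=n-2m-3$ is positive.

**Step 1: Rounding a near-optimal mixture.** By Lemma 2.2(a), there are pairs $(p^1,q^1)$ and $(p^2,q^2)$, with weights $\alpha$ and $1-\alpha$, whose mean divergence is at most $\kappa$ and whose mean cost is at least $R_g(\kappa)-1/\Delta$. We may assume that both divergences are finite and that the first is the larger.

Let $n_1=\lfloor\alpha n'\rfloor$ and $n_2=n'-n_1$, and ignore a part of length zero. Let $\hat p^i=(1-\zeta)p^i+\zeta\,\mathrm{Unif}(\Theta)$. Round $q^i$ to a distribution $\hat q^i$ whose entries are multiples of $1/n_i$, changing each entry by at most $1/n_i$.

Replacing $p^i$ by $\hat p^i$ raises the divergence by at most $2\zeta$. Replacing $q^i$ by $\hat q^i$ then changes the cross-entropy by at most $(d/n_i)\log(d/\zeta)$, and the entropy by at most $(d/n_i)\log(en_i)$. Since $n\Lambda\zeta\le1$, we get
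$$\sum_i n_i\,\mathrm{KL}(\hat q^i\|\hat p^i)\le n\kappa+O(\ell),\qquad\sum_i n_i\,g(\hat p^i,\hat q^i)\ge nR_g(\kappa)-O(\ell).\tag{2}$$

**Step 2: The adversary.** Let $\mathcal Y$ be the set of strings $y=y^1y^2$ such that each $y^i$ has length $n_i$ and empirical distribution $\hat q^i$, and $y$ has no alternating $0/1$ substring of length $2m-3$.

Under the product law $(\hat q^1)^{n_1}\times(\hat q^2)^{n_2}$, both empirical distributions are correct with probability at least $(n+1)^{-2d}$ (Cover and Thomas, 2006, Section 11.1). An alternating substring of length $2m-3$ contains $m-2$ disjoint adjacent pairs, each lying within one part. Each pair has probability at most $1/4$. So such a substring occurs with probability at most $2n\cdot4^{2-m}\le\frac12(n+1)^{-2d}$. Thus $\mathcal Y$ has probability at least $\frac12(n+1)^{-2d}$.

A *clean frame* is a string of length $n$ consisting of the header $0(01)^m1$, a flag equal to $0$, and a payload in $\mathcal Y$. A *clean prefix* is a prefix of a concatenation of clean frames. The adversary $\nu$ concatenates independent uniform clean frames.

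In a clean prefix, $(01)^m$ occurs only at its designated place in a header. Indeed, an alternating word cannot contain the $00$ that begins a header or the $11$ that ends it. Any other occurrence would therefore have at least $2m-3$ symbols inside a payload. This gives the following fact.

> (∗) If a suffix of a clean prefix has length at least $2m+1$ and is itself a clean prefix, then it begins at a frame boundary.

The *test predictions* for the $n$ positions of a frame are as follows: the header with certainty, a fair bit for the flag, $\hat p^1$ for $n_1$ rounds, and $\hat p^2$ for $n_2$ rounds.

They give every clean frame the same probability. The probability they give a payload in $\mathcal Y$ is its probability under the product law above, multiplied by $\exp(-\sum_i n_i\mathrm{KL}(\hat q^i\|\hat p^i))$. By (2), the probability $\beta$ that they generate a clean frame satisfies
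$$e^{-n\kappa-O(\ell)}\le\beta\le\tfrac12.\tag{3}$$
Also by (2), their total cost on any clean frame is at least $nR_g(\kappa)-O(\ell)$.

**Step 3: The model.** We first allow zero probabilities. Let $r=\lfloor L/n\rfloor-1\ge1$. Let $z$ be the longest suffix of the last $L$ tokens that is a clean prefix; it may be empty.

- If $|z|<rn$, then $\mathcal M_0$ predicts the next token of $\nu$, conditioned on $\nu$ beginning with $z$.
- If $|z|\ge rn$, it makes the test prediction for position $(|z|\bmod n)+1$.

Consider how $z$ changes when a token $\theta$ arrives. By maximality, the new value is a suffix of $z\theta$.

If $z\theta$ is a clean prefix, the new value is $z\theta$, unless $z\theta$ has length $L+1$. In that case (∗) shows that exactly its first frame is dropped. The length then stays above $rn$, and the position within the frame is preserved.

If $z\theta$ is not a clean prefix, the new value has length at most $2m+1$. Otherwise (∗) would place its start at a frame boundary of $z$, making $z\theta$ a clean prefix. So the new value is a prefix of the header.

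A sample from $\mathcal M_0$ therefore splits into *episodes*. An episode generates $r$ independent uniform clean frames, then follows the test predictions until its string stops being a clean prefix. The past determines only how much of the episode's first header is already written. Hence the strings of different episodes are independent and identically distributed. By (3), each episode takes at most $rn+2n\le2L$ rounds in expectation.

**Step 4: The dichotomy.** Let $J=\lceil\Delta/n\rceil+3$, so that $(r+J-1)n\ge L+\Delta$. Given $r+J$ consecutive clean frames, let $F$ be the maximum of $d_{TV}(p_t,P_t)$ over the rounds of the last frame. Both models see only these frames during those rounds, so $F$ is a function of the frames. In those rounds, $P_t$ is the test prediction.

Suppose first that $\mathbb E_\nu F\le2\zeta$. Against $\nu$, every frame from number $r+J$ onward costs $\mathcal M$ at least $nR_g(\kappa)-O(\ell)-2n\Lambda\zeta$ in expectation. The earlier frames and the last incomplete frame occupy $O(L)$ rounds. The expected average cost is therefore at least
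$$R_g(\kappa)-O(\ell/n+1/\Delta+L/T)=R_g(\kappa)-O(\sqrt{h\ell}/\Delta).$$
Some sequence does at least this badly, which is alternative 2.

Suppose instead that $\mathbb E_\nu F>2\zeta$. Since $F\le1$, we have $\Pr_\nu[F>\zeta]\ge\zeta$. Call an episode a *hit* if its first $r+J$ frames are clean and have $F>\zeta$. These frames are clean with probability $\beta^J$, and conditioned on this they are distributed as under $\nu$. So episodes are hits independently, each with probability at least $\zeta\beta^J$.

We have $n\kappa\le\sqrt{h\ell}$, $\Delta/n\le2\sqrt{h/\ell}$ and $\Delta\kappa\le h-C\sqrt{h\ell}$. With (3), these give
$$J\log(1/\beta)\le\Delta\kappa+O(\sqrt{h\ell})\le h-10\log(1/\zeta)$$
for large $C$.

Consider the first $\lfloor e^h/\Delta\rfloor\ge\zeta e^h/2$ episodes. By Markov's inequality, they finish by round $T$ except with probability $2/\Delta$. Their expected number of hits is at least $\zeta^{-8}/2$. By Chebyshev's inequality, there are at least $\zeta^{-8}/4$ hits except with probability $8\zeta^8\le1/\Delta$. Therefore the event
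$$\mathcal E=\Big\{\sum_{t\le T}d_{TV}(p_t,P_t)^2\ge\zeta^{-6}/4\Big\}$$
has probability at least $1-3/\Delta$ under $\mathcal M_0$.

**Step 5: From disagreements to TV distance.** Let $c_t=\sum_\theta\sqrt{p_t(\theta)P_t(\theta)}$. By Cauchy–Schwarz,
$$c_t\le\sqrt{1-d_{TV}(p_t,P_t)^2}\le\exp\big(-d_{TV}(p_t,P_t)^2/2\big).$$
Whenever $c_t>0$, the vector $\sqrt{p_tP_t}/c_t$ is a next-token distribution. So the products of these vectors along sequences sum to at most one. With $I=[1,T]$, it follows that
$$1-d_{TV}(D_T(\mathcal M),D_T(\mathcal M_0))\le\frac3\Delta+\sum_{\mathcal E}\sqrt{p[I]P[I]}\le\frac3\Delta+e^{-\zeta^{-6}/8}\le\frac4\Delta.$$

Finally, mix every prediction of $\mathcal M_0$ with the uniform distribution, with weight $1/(T\Delta)$. This gives full support and moves $D_T(\mathcal M_0)$ by at most $1/\Delta$, which yields alternative 1. Alternative 2 does not involve $\mathcal M_0$, so it is unaffected. ∎

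### A.3 Proof of Lemma 4.1

We use the following result of Cole and Vishkin (1986). Given a disjoint union of oriented paths, properly colored with $c$ colors, a deterministic rule selects a maximal independent set. Each vertex's decision depends only on the colored neighborhood within $O(\log^*c)$ edges of it.

**Markers.** The *name* of position $t$ is $(\theta_{t-b},\dots,\theta_t)$. Call $t$ *fresh* if its name differs from the names of all of $t-1,\dots,t-b$. No position $t\le0$ is fresh. Let $S_0$ be the set of fresh positions.

For $i=1,\dots,\lceil\log_2b\rceil$, join two elements of $S_{i-1}$ if their distance is less than $\min(2^i,b)$. By induction, elements of $S_{i-1}$ are at least $2^{i-1}$ apart. So only consecutive elements are joined, and the graph is a union of paths. Names color it properly, because all vertices are fresh. Let $S_i$ be the maximal independent set chosen by the Cole–Vishkin rule.

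Call the elements of the last set *markers*. Markers are at least $b$ apart. By maximality, every fresh position is at distance less than $\sum_i2^i<4b$ from a marker.

There are at most $(d+1)^{b+1}$ names, so level $i$ extends the range of dependence by $O(2^i\log^*(bd))$. Hence there is $r=O(b\log^*(bd))$, with $r\ge4b$, such that whether $u$ is a marker is a fixed function of the tokens in $(u-r,u+r)$.

**Copy phrases.** Call round $t$ *quiet* if no position in $[t-2r,t-1]$ is fresh, and *active* otherwise. Each quiet round $t\ge1$ is a copy phrase. Since $t-1$ is not fresh, there is a least $j\in[1,b]$ such that $t-1$ and $t-1-j$ have the same name. The guess is $\theta_{t-j}$, or a fixed token if this is $\bot$.

If $t$ is not fresh, the guess is right. Indeed, $t$ then has the same name as $t-j'$ for some $j'\in[1,b]$. The two equalities of names give
$$\theta_t=\theta_{t-j'}=\theta_{t-j'-j}=\theta_{t-j}.$$
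A fresh position is followed by $2r$ active rounds. So at most $T/b+1$ rounds in $[1,T]$ are both quiet and fresh, which bounds the number of wrong guesses.

**Free phrases.** An active round $t$ is an *anchor* if $t-1$ is quiet or $t-r$ is a marker. This depends only on the $O(r)$ tokens before $t$.

Every active round $t$ has an anchor in $(t-4r,t]$. This is clear if some round in $[t-4r,t)$ is quiet. Otherwise $t-2r$ is active, so some position in $[t-4r,t-2r-1]$ is fresh. A marker $u$ lies at distance less than $r$ from that position. Then $u+r\in(t-4r,t)$ is an anchor.

An active round starts a free phrase if its distance from the latest anchor at or before it is a multiple of $b$. Otherwise it continues the current phrase. Free phrases thus have at most $b$ rounds, and all decisions use only the preceding $O(r)$ tokens.

It remains to count the free phrases. At most $T/b+1$ anchors come from markers. Every other anchor follows a round that is quiet and fresh, so there are at most $T/b+1$ of those. Each remaining start immediately follows a phrase of length exactly $b$, so there are at most $T/b$ of those. ∎

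### A.4 Proof of Theorem 4.2

Write $h=\log(1/\delta)$ and $\ell=\log(Nd\Delta)$. We will choose $b,n\le\Delta$, so $\log K=O(\ell)$. Fix a sequence and a horizon $T$, and cut the last phrase at $T$.

**Step 1: The algorithm is well defined.** Each $m_t^v(q)$ is continuous in $q$. It has full support, because $P_t$ does and $v\le\frac12$. So all $X^{v,\tau}[I]$ are positive, and Brouwer's theorem gives a fixed point. The set of fixed points is compact, so it has a lexicographically first element.

The index $s=\sigma$ has $w_s=\delta$. Hence $2^{-K}\le\delta/n\le w<1$. So $v^*$ exists, $w/2\le v^*\le w$, and every $p_t$ has full support.

**Step 2: The challenger competes with every recalibration of $\mathcal M$.** Let $I$ be an initial segment of a free phrase. Induction on $|I|$ gives
$$Q[I]=\frac1{NK}\sum_{v,\tau}X^{v,\tau}[I],\qquad p[I]=(1-v^*)P[I]+v^*Q[I].\tag{4}$$
The first identity uses the fixed-point equation, and the second uses the definition of $m_t^{v^*}$.

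On a free phrase $B$ we have $\tau(p_t)=X_t^{v^*,\tau}$. So (4) gives
$$\prod_{t\in B}\tau(p_t)(\theta_t)\le NK\,Q[B]=2NK\,\tilde Q[B].$$
On a copy phrase, $\tilde Q[B]\ge1-1/b\ge e^{-2/b}$ if the guess is right, and $\tilde Q[B]\ge1/(bd)$ otherwise. By the counts in Lemma 4.1, there is a universal $C_1$ such that, for every $\tau\in\mathcal T$,
$$\sum_{t\le T}\log\tau(p_t)(\theta_t)\le\log\tilde Q[1,T]+C_1(T/b+1)\,\ell.\tag{5}$$

**Step 3: The model competes with both $\mathcal M_0$ and the challenger.** Every phrase $B$ satisfies
$$p[B]\ge(1-w)P[B]+w\tilde Q[B].$$
This is an equality for a copy phrase. For a free phrase it follows from (4) and $w/2\le v^*\le w$.

If $B$ starts at $\sigma$, the definition of $w_s$ and the AM–GM inequality give
$$p[B]\ge\frac1n\sum_{s\in(\sigma-n,\sigma]}\frac{Z(I_s^\sigma\cup B)}{Z(I_s^\sigma)}\ge\prod_{s\in(\sigma-n,\sigma]}\Big(\frac{Z(I_s^\sigma\cup B)}{Z(I_s^\sigma)}\Big)^{1/n}.$$

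For $2-n\le s\le T$, let $I_s$ be the union of the phrases in $[1,T]$ that start in $[s,s+n)$. Multiply the last inequality over all phrases. For each $s$ the ratios telescope, and $Z(\emptyset)=1$. Therefore
$$p[1,T]\ge\prod_{s=2-n}^{T}Z(I_s)^{1/n}.$$
Each phrase lies in exactly $n$ of the sets $I_s$. Keeping only the first term of each $Z(I_s)$, and then only the second, we obtain
$$p[1,T]\ge(1-\delta)^{(T+n-1)/n}P[1,T],\qquad p[1,T]\ge\delta^{(T+n-1)/n}\tilde Q[1,T].$$
Since $(T+n-1)/n\le T$, the first inequality proves property 1. The second, combined with (5), gives
$$\sum_{t\le T}\log\frac{\tau(p_t)(\theta_t)}{p_t(\theta_t)}\le(T+\Delta)\Big(\frac hn+\frac{C_1\ell}b\Big).\tag{6}$$

**Step 4: Context length.** On any phrase, $Q$ depends only on the parsing, the tokens and the predictions of $\mathcal M_0$ within that phrase. In particular, it does not depend on $w$.

The phrase containing $t$ starts after round $t-b$, and its weight uses only phrases that start after round $t-b-n$. So $p_t$ is determined by the parsing, the base predictions and the observed tokens from that round on. No step refers to absolute time, and rounds before the first are recognized by the symbol $\bot$. Hence $\mathcal M$ is $(n+b+\max(L,R))$-bounded.

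**Step 5: Parameters.** Let $x=\sqrt h$, $y=C\sqrt{\gamma\ell}$ and $C_2=C_0+1$. Set
$$b^*=\frac{\Delta y}{C_2\gamma(x+y)},\qquad b=\lfloor b^*\rfloor,\qquad n=\Delta-C_2\gamma b.$$
Since $x\le\Delta$, we have $b^*\ge\min(\Delta,y)/(2C_2\gamma)$. This is at least $2$ for large $C$, because $\Delta\ge C\gamma$ and $\ell=\Omega(\gamma)$. Also $n\ge\Delta x/(x+y)>0$.

If $L\ge\Delta\log^*(d\Delta)$, then $b\le\Delta/C_2$ gives $R\le L$. Otherwise $b+R\le C_2\gamma b$. In both cases $n+b+\max(L,R)\le L+\Delta$.

Finally, $b\ge b^*/2$. So if $C^2\ge2C_1C_2$, then
$$\frac hn+\frac{C_1\ell}b\le\frac{x(x+y)}\Delta+\frac{y(x+y)}\Delta=\kappa.$$
Together with (6), this proves property 2. ∎

### A.5 Proof of Theorem 4.3

First take any family of $N$ costs, and let $\kappa$ be as in Theorem 4.2. Choose one recalibration for each cost by Lemma 2.2(b), and apply Theorem 4.2. Summing the inequality of Lemma 2.2(b) over the rounds shows that every cost in the family satisfies
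$$\frac1T\sum_{t\le T}g(p_t,\theta_t)\le R_g(\kappa)+s\kappa\frac\Delta T\le R_g(\kappa)+\frac\Delta T\sqrt{8\kappa}.\tag{7}$$

Now take all costs $g_{U',\phi}$, where $U'$ has at most $k$ actions and entries that are multiples of $\eta/\Delta$. There are $N\le k^{k+1}(3\Delta/\eta)^{kd}$ of them, so $\kappa\le\kappa_+$ for a suitable $C'$.

Every $U$ is within $\eta/\Delta$ of some $U'$ in each entry. Their quantal responses then differ by at most $2/\Delta$ in $\ell_1$, so $|g_{U,\phi}-g_{U',\phi}|\le6/\Delta$ everywhere. Passing from $U'$ to $U$ changes both the average cost and $R_g$ by at most $6/\Delta$. Maximizing (7) over $\phi$ gives the first bound. The second follows from Lemma 2.2(a) and $\rho_U(0)\le\eta\log k$. ∎

### A.6 Proof of Theorem 5.1

Let $\kappa=(\log T)/\Delta$.

For the upper bound, apply Theorem 4.3 with $\delta=\varepsilon/T$. Its hypotheses hold for large $\Delta$, and $\kappa_+=(1+o(1))\kappa$ because $\gamma\log\Delta=o(\log T)$. Also $\Delta/T\to0$ and $1/\Delta=o(\sqrt\kappa)$. The resulting model does not depend on $U$.

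For the lower bound, apply Theorem 3.1 with $\Lambda=8\sqrt\Delta$ to the cost $g_{U,\phi}$, where $\phi$ attains $\rho_U(\kappa)$. Here $h=(1-o(1))\log T$ and $\ell=O(\log\Delta)=o(h)$, so $\kappa_-=(1-o(1))\kappa$. Alternative 1 is excluded once $1-5/\Delta>\varepsilon$. The error in alternative 2 is at most $C\sqrt\kappa\sqrt{\ell/\Delta}=o(\sqrt\kappa)$.

By Lemma 2.2(a), replacing $\kappa_\pm$ by $\kappa$ changes each $R_g$ by $o(\sqrt\kappa)$. ∎

### A.7 Proofs of Corollaries 5.2 and 5.3

For Corollary 5.2, the Arzelà–Ascoli theorem gives a finite $(\varepsilon/2)$-net of the functions $\psi$ in the uniform norm. Use the costs $\pm\psi(p)(\mathbb I[\theta=i]-p(i))$, for $\psi$ in the net and $i\in\Theta$. Each has $R_g(0)=0$. Apply (7) with $L=0$, the uniform model and $\delta=\frac12$. For $T\ge\Delta$, each average cost is at most $2\sqrt{8\kappa}$. The number of costs does not depend on $\Delta$, so this is below $\varepsilon/2$ for large $\Delta$. ∎

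For Corollary 5.3, apply Theorem 4.3 to the model that predicts the source's conditional distribution given the last $L-\Delta$ tokens. The result is $L$-bounded. By property 1, its long-run log loss is at most $H_{L-\Delta}+2\delta$. The sequence $H_j$ is nonincreasing and lies in $[0,\log d]$, so
$$\sum_{L=W+1}^{2W}(H_{L-\Delta}-H_L)\le\Delta\log d.$$
At most 10% of these nonnegative terms can exceed $10\Delta\log(d)/W$. ∎
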